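# Sharp Contraction Theorems for Feedback and Dilation in Random Search With Symmetric Convex Scopes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Optimal Contraction Theorem of Chen *et al.* minimizes one cost formula for a search whose scope shrinks in stages. This paper determines the optimal cost over all optimizers that draw each sample uniformly from a symmetric convex scope centered at an earlier sample. The dimension $n$ is fixed, the distance to the optimum must fall from $1$ to $\varepsilon=2^{-\ell}$, and logarithms are binary. The lower bounds hold on every landscape, and the matching upper bounds hold on smooth strongly concave landscapes. If the radii of the scopes use $B$ bits of feedback, the optimal cost at fixed confidence is asymptotic to $\ell\log N/\log\log N$ as $N=\ell/(B+1)\to\infty$. For radii set in advance, the optimal expected cost is asymptotic to $\ell^2/(2\log\ell)$ with no dilation, to $2\ell\log\ell/\log\log\ell$ with one dilation, and to $\ell\log\ell/\log\log\ell$ with two or more. If one deterministic sequence of ball radii must serve every $\varepsilon$, the best exponent of $1/\varepsilon$ in the expected cost is $n/(n+1)$ with finitely many dilations, whereas infinitely many give a cost nearly linear in $\ell$.**

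***Index Terms*—Dilation, exploitation, exploration, lower bounds, optimal contraction theorem, random search, step-size control.**

## I. Introduction

Many optimizers balance exploration and exploitation through the size of the region from which they sample. A scope that is too large wastes samples, and a scope that shrinks too early leaves the search stranded. Chen *et al.* [1] modeled this tradeoff as a sequence of contractions, each of which must succeed in turn. For a target of relative volume $\eta$, their *optimization feature factor* (*OFF*), they obtained the cost

$$T(k)=k\ln(1-P^{1/k})/\ln(1-\eta^{1/k})\tag{1}$$

for $k$ stages at confidence $P$. They recommend about $\log(1/\eta)$ stages of equal ratio and equal cost. They also argue that their theorem survives when dilation alternates with shrinkage, and they propose periodic feedback because the *OFF* is rarely known. Their analysis leaves the mechanism of contraction open and gives no lower bound for other schedules.

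We study the usual mechanism, in which the scope is centered at an earlier sample. Let the target have radius $\varepsilon=2^{-\ell}$ in a fixed dimension $n$, so that $\eta=\varepsilon^n$. With the recommended $k$ and fixed $P$, (1) is asymptotic to $n\ell\log\ell$.

Earlier work on this mechanism falls into two groups. In the first, the radius is adapted after observing successes and failures. The one-fifth success rule then costs $\Theta(n\ell)$ on the sphere function [2], [3]. In the second, the step distributions are set in advance. For a time-invariant distribution, Dietzfelbinger *et al.* [4] proved the tight order $\ell^2$ in a discrete model. For time-varying distributions, the theory of Markov monotone search gives $O(\ell\log\ell)$ on a broad class of nondegenerate functions (see [5], [6]), and Tikhomirov [7] proved a lower bound of order $\ell$. To our knowledge, this gap has not been closed in the literature even for the sphere function.

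This paper closes the gap on smooth strongly concave landscapes, including the leading constant. It then determines how the optimum changes with limited feedback, with a limited number of dilations, and with an unknown *OFF*.

Four ideas in the proofs come from earlier work. We weight each step against each scale as in [4], count possible feedback sequences as in [8], correct errors with a backtracking counter as in [9], and combine independent runs in the spirit of [10].

Section II defines the model. Section III analyzes a single stage and a single scale, and then states the theorems. Section IV discusses them, and Section V concludes. The proofs are completed in the Appendixes.

## II. Optimizer Characterization Based on Scope, Feedback, and Dilation

Let $f:\mathbb R^n\to\mathbb R$ have a maximizer $x^*$, and let the initial sample $X_0$ satisfy $|X_0-x^*|=1$. The norm is Euclidean, and $\log$ means $\log_2$.

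*Definition 1—contraction process:* At step $t\ge1$, the optimizer chooses a center $C_t\in\{X_0,\dots,X_{t-1}\}$ and a compact convex set $K_t=-K_t\ne\{0\}$. It evaluates $f$ at a point $X_t$ drawn uniformly from the *scope* $C_t+K_t$, which may have dimension less than $n$. The choices may depend on the whole past and on a random seed independent of the uniform draws. The *radius* of the step is $s_t=\max_{z\in K_t}|z|$. A step $t\ge2$ is a *dilation* if $s_t>s_{t-1}$.

We write

$$D_t=\min_{u\le t}|X_u-x^*|,\qquad \tau=\min\{t:D_t\le\varepsilon\},\qquad \ell=\log(1/\varepsilon).$$

The *cost at confidence* $P$ is the least $T$ with $\Pr(\tau\le T)\ge P$. The *expected cost* is $\mathbb E\tau$.

*Definition 2—feedback:* A process *uses $B$ bits of feedback*, for an integer $B\ge0$, if for each value of the seed the sequence $(s_t)$ takes at most $2^B$ values. It is *preset* if $B=0$.

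In [1], exploitation means dependence on earlier samples. Definition 2 measures that dependence for the radius alone. The center, shape, and orientation of the scope may adapt freely, even in a preset process. In particular, any acceptance rule or parent selection rule is allowed.

Gaussian mutation is also covered. A vector with law $\mathcal N(0,\Sigma)$ can be written as $\chi\Sigma^{1/2}U$, where $U$ is uniform in the unit ball and $\chi^2$ is an independent chi-square variable with $n+2$ degrees of freedom. Placing the variables $\chi$ in the seed shows that Gaussian search is preset whenever the largest eigenvalue of each covariance matrix is set in advance.

*Definition 3—smooth funnel:* The landscape $f$ is a *smooth funnel with parameter* $\kappa\ge1$ if it is a strictly decreasing function of some $g$ that is $1$-strongly convex, has a $\kappa^2$-Lipschitz gradient, and has minimum $g(x^*)=0$.

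Every strongly concave function with a Lipschitz gradient is a smooth funnel. With $\rho(x)=\sqrt{2g(x)}$, the standard inequalities for such $g$ give

$$|x-x^*|\le\rho(x)\le\kappa|x-x^*|,\qquad |\nabla g(x)|\ge\rho(x).\tag{2}$$

*Definition 4—greedy process:* A process is *greedy* if each scope is a ball centered at the best sample so far, called the *incumbent*. Then $\rho$ without an argument denotes the value at the incumbent. It never increases, and initially $\rho\le\kappa$.

*Definition 5—optimal cost:* A class of processes has *optimal cost* $\sim F$ if both of the following hold.

1) On every landscape, every process in the class costs at least $(1-o(1))F$.
2) Some greedy process in the class costs at most $(1+o(1))F$ on all smooth funnels with parameter $\kappa$.

The parameters $n$, $\kappa$, and $P$ are fixed, and the error terms may depend on them.

## III. Sharp Contraction Theorems

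Throughout, let

$$\Lambda=\frac{\ell\log\ell}{\log\log\ell}.$$

We first analyze what one stage can achieve. A *stage of size $m$ from level $r$* consists of $m$ greedy samples of radius $s$ and has *end level* $r'$, where

$$s=\frac{r\log^3m}{m},\qquad r'=s\log^2m=\frac{r}{q(m)},\qquad q(m)=\frac{m}{\log^5m}.$$

A sample $x+sU$ drawn around the incumbent $x$ is *good* if $\langle U,-\nabla g(x)\rangle\ge2|\nabla g(x)|/\log m$. The stage is *lucky* if at least $m/\log^2m$ of its samples are good.

*Lemma 1:* On a smooth funnel, the following hold for all $m\ge m_0(n,\kappa)$.

1) Given the past, each sample is good with a probability that is at least $1/4$ and depends only on $n$ and $m$. If $\rho>s\log^2m$, a good sample lowers $\rho$ by at least $s/\log m$.
2) The stage is unlucky with probability at most $2^{-(1-o(1))m}$ as $m\to\infty$.
3) If $\rho\le r$ before a lucky stage, then $\rho\le r'$ after it, even if other greedy samples are interleaved.

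A *sweep* is a succession of stages, each starting from the end level of the previous one. For fixed $c>1$, the *uniform sweep* $S_c$ starts from level $\kappa$ and uses stages of size $m=\lceil c\log\ell\rceil$ until the level is at most $\varepsilon$. It has $(1+o(1))\ell/\log\log\ell$ stages and no dilation. Lemma 1 and a union bound give

$$\text{length of }S_c=(c+o(1))\Lambda,\qquad \Pr(\rho>\varepsilon\text{ after }S_c)\le\ell^{1-c+o(1)}.\tag{3}$$

We next analyze the risk that an arbitrary process stalls at a given scale. Fix an integer $T\ge0$ and a real number $H\ge1$. For $j\ge1$, put

$$r_j=8^{-j},\qquad \psi(y)=\min\{8Hy,\ 1,\ 2n/y\},\qquad w=\frac{\log(nH)+14}{3},$$

$$h_j=\min\Big\{H,\ \sum_{t\le T}\psi(s_t/r_j)\Big\},\qquad p_j=\frac{2^{-h_j}-2^{-H}}{2}.$$

Thus $h_j$ measures the number of steps that are useful at distance $r_j$.

*Lemma 2:* For every contraction process with deterministic radii and every $J\ge1$,

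$$\Pr(D_T\le r_{J+1})\le\prod_{j=1}^J(1-p_j).\tag{4}$$

Moreover, $\sum_j\psi(s/r_j)\le w$ for every $s>0$, so $\sum_jh_j\le Tw$.

Both lemmas are proved in Appendix A. Now suppose that $\Pr(D_T\le r_{J+1})\ge e^{-\lambda}$, where $0<\lambda\le J/2$, and choose $H=\log(J/\lambda)$. By (4), $\sum_{j\le J}p_j\le\lambda$, and hence $\sum_{j\le J}2^{-h_j}\le3\lambda$. For every nonempty $I\subseteq\{1,\dots,J\}$, Jensen's inequality gives

$$\sum_{j\in I}h_j\ge|I|\log\frac{|I|}{3\lambda}.\tag{5}$$

Taking all indices yields the nonasymptotic bound

$$T\ge\frac{3J(H-2)}{\log(nH)+14},\qquad H=\log(J/\lambda).\tag{6}$$

The three theorems below build on these estimates. They are proved in Appendixes B, C, and D, respectively. In the first two, the process may depend on $\varepsilon$.

*Theorem 1—cost and feedback:* Fix $P\in(0,1)$, and measure cost at confidence $P$.

1) Processes that use $B$ bits of feedback have optimal cost

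$$\sim\frac{\ell\log N}{\log\log N}\qquad\text{as }N=\frac{\ell}{B+1}\to\infty.$$

In particular, cost $O(\ell)$ requires $\Omega(\ell)$ bits.

2) Preset processes have optimal cost $\sim\Lambda$. It is attained without dilation, by stages of equal ratio and equal cost.

3) Suppose that a process with deterministic radii has cost $T=(1+o(1))\Lambda$. For fixed $0\le\alpha<\beta\le1$, a fraction $\beta-\alpha+o(1)$ of its first $T$ radii lie in $(\varepsilon^\beta,\varepsilon^\alpha]$. An even distribution of cost over the scales is therefore necessary.

*Theorem 2—cost and dilation:* Preset processes with at most $d$ dilations have optimal expected cost

1) $\sim\ell^2/(2\log\ell)$ if $d=0$;
2) $\sim2\Lambda$ if $d=1$;
3) $\sim\Lambda$ if $2\le d\le\infty$.

The first dilation changes the order of the cost, the second halves it, and further ones do not affect the leading term.

*Theorem 3—unknown OFF:* Consider processes whose scopes are balls with deterministic radii that do not depend on $\varepsilon$.

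1) If there are only finitely many dilations, then on every landscape

$$\limsup_{\varepsilon\to0}\frac{\log\mathbb E\tau}{\log(1/\varepsilon)}\ge\frac{n}{n+1}.$$

2) For a suitable $c=c(n,\kappa)$, the greedy process with $s_t=c/t$ has $\mathbb E\tau=O(\varepsilon^{-n/(n+1)})$ on smooth funnels with parameter $\kappa$.

3) For every $\gamma>0$, some greedy process with infinitely many dilations has $\mathbb E\tau\le(1+\gamma)\Lambda$ on these funnels for all sufficiently small $\varepsilon$.

## IV. Analysis and Discussion

*Remark 1—comparison with the Optimal Contraction Theorem:* At fixed confidence, Theorem 1 supports two conclusions of [1] against all preset processes: uniform contraction is optimal, and dilation does not change the leading term. On smooth funnels, however, the recommended cost (1) can be divided by $(1+o(1))n\log\log\ell$, and no preset process does better. Formula (1) pays separately for each halving of the volume. In Lemma 1, steps much shorter than the distance to the optimum succeed almost half of the time, and their gains accumulate. One stage then secures about $\log\log\ell$ halvings of the distance.

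*Remark 2—the role of dilation:* A fixed confidence level ignores rare failures, but the expected cost includes them. Without dilation, a search stranded at distance $r$ must cover that distance with steps of length about $\varepsilon$. The probability of being stranded must therefore be about $\varepsilon/r$ or less, which forces the nearly quadratic cost. One dilation allows this slow schedule to serve as a backup. A second allows the first sweep to fail much more often, because its own backup is now cheap.

*Remark 3—preset geometric schedules:* The method GLD-Fast [11] halves its sampling radius after a number of samples independent of $\varepsilon$, and is reported to cost $O(\ell)$ with high probability. With Gaussian or ball sampling, it is a preset process. By Theorem 1, its probability of success within $O(\ell)$ samples tends to zero as $\varepsilon\to0$ with $n$ fixed.

*Remark 4—restrictions:* The leading constants in Theorems 1 and 2 do not depend on $n$ or $\kappa$, but the error terms do, and they decay very slowly. The constructions are not practical parameter settings. The sampling model also matters. For $f(x)=-(x-x^*)^2$ on the line, testing both points at distance $2^{-i}$ from the incumbent, for $i=1,2,\dots$, succeeds within $2\lceil\ell\rceil$ evaluations. Such mirrored sampling lies outside Definition 1, as does recombination.

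## V. Conclusion and Prospect

For uniform sampling from symmetric convex scopes centered at earlier samples, in fixed dimension, we have found the optimal cost of contraction on smooth funnels, and no landscape permits a smaller one. At fixed confidence, the cost per halving of the distance is governed by the number of halvings per bit of feedback. In expectation, a preset process needs two dilations to be asymptotically optimal when the *OFF* is known. A deterministic sequence of ball radii needs infinitely many when it is unknown.

Two questions are left open here. One is the leading constant when $n$ grows in proportion to $\log N$. The other is the optimal cost of greedy search with arbitrary symmetric step distributions, for which inequality (A3) below can fail.

## Appendix A
## Analysis of a Single Stage and a Single Scale

Let $Z$ be uniform on a symmetric convex set $K$ of radius $s$. For $y\in\mathbb R^n$ and $r>0$, we claim that

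$$\Pr(|Z-y|<|y|)\le1/2,\tag{A1}$$

$$\Pr(|Z-y|\le r)\le nr/s,\tag{A2}$$

$$\Pr(|Z-y|\le r/4)\le\tfrac12\Pr(|Z-y|\le r)\qquad\text{if }|y|>r.\tag{A3}$$

The event in (A1) implies $\langle Z,y\rangle>0$, so (A1) follows from symmetry.

For (A2), take a unit vector $e$ with $se\in K$. For any section of $K$ perpendicular to $e$, the two cones over it with apexes $\pm se$ lie in $K$. Their total volume is $2s/\dim K$ times the volume of the section. Hence $\langle Z,e\rangle$ has density at most $n/(2s)$. The event in (A2) confines this variable to an interval of length $2r$.

For (A3), we use Prékopa's theorem that marginals of log-concave functions are log-concave [12]. It shows that the even function $y\mapsto\Pr(|Z-y|\le r/4)$ is log-concave, and therefore nonincreasing along rays from the origin. This is a case of Anderson's inequality [13]. Move $y$ a distance $3r/4$ toward the origin to obtain $y'$. The balls of radius $r/4$ about $y$ and $y'$ are disjoint and lie in the ball of radius $r$ about $y$. The ball about $y'$ is at least as likely as the one about $y$, which proves (A3).

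*Proof of Lemma 1:* By rotational symmetry, the conditional probability $p$ of a good sample depends only on $n$ and $m$. The density bound above gives $1/2-n/\log m\le p\le1/2$, so $p\ge1/4$ for large $m$. Suppose that $\rho>s\log^2m$ and $\kappa^2\le2\log m$. By smoothness and (2), a good sample satisfies

$$\rho(x+sU)^2\le\rho^2-\frac{4s\rho}{\log m}+\kappa^2s^2\le\rho^2-\frac{2s\rho}{\log m}\le\Big(\rho-\frac{s}{\log m}\Big)^2.$$

This proves part 1.

The number of good samples is binomial. With $v=m/\log^2m$, the probability that it is below $v$ is at most

$$(1-p)^m\sum_{i\le v}\binom mi\le\Big(\frac12+\frac{n}{\log m}\Big)^m\Big(\frac{em}{v}\Big)^v=2^{-(1-o(1))m}.$$

This proves part 2.

If $\rho>r'$ held throughout a lucky stage, its good samples would lower $\rho$ by at least $vs/\log m=r$. This is impossible when $\rho\le r$ initially, which proves part 3. ∎

*Proof of Lemma 2:* For (4), it suffices to show that

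$$\Pr(r_{j+1}<D_T\le r_j)\ge p_j\Pr(D_T\le r_j)\qquad(j\ge1).$$

This is trivial if $h_j=H$, so assume $h_j<H$. Condition on the first time $u\le T$ at which $D_u\le r_j$, and on the history before that draw. Since $|C_u-x^*|>r_j$, (A3) shows that $D_u>r_j/4$ with conditional probability at least $1/2$.

Call a step $t\in(u,T]$ *short* if $s_t<r_j/(8H)$, and *long* otherwise. Every center satisfies $|C_t-x^*|\ge D_{t-1}$, and $D_{t-1}\le r_j$. By (A1) and (A2), given the past, a long step lowers $D$ with probability at most

$$\min\{1/2,\ nr_j/s_t\}=\psi(s_t/r_j)/2.$$

Since $1-z/2\ge2^{-z}$ on $[0,1]$, the conditional probability that no long step lowers $D$ is at least $2^{-h_j}$.

Any step lowers $D$ by at most its radius. The radii of the short steps sum to at most $h_jr_j/(8H)\le r_j/8$. Therefore, with conditional probability at least $2^{-h_j}/2\ge p_j$, we have $D_T>r_j/4-r_j/8=r_{j+1}$. This proves (4).

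Finally, the numbers $s/r_j$ form a geometric sequence of ratio $8$. Those below $1/(8H)$ contribute at most $8/7$ to $\sum_j\psi(s/r_j)$, and so do those above $2n$. At most $1+\frac13\log(16nH)$ terms remain, each equal to one. The total is at most $w$. ∎

## Appendix B
## Analysis of the Cost at Fixed Confidence

*Lower bound in Theorem 1:* Suppose that $\Pr(\tau\le T)\ge P$, and fix a seed for which this still holds. Some sequence $\sigma$ then satisfies

$$\Pr\big(\tau\le T\text{ and }(s_t)=\sigma\big)\ge P2^{-B}.$$

Define a second process that copies the first until the first requests a radius different from $\sigma_t$. From then on, it uses balls of radii $\sigma_t$ about $X_0$. Its radii are deterministic, and it succeeds by time $T$ with probability at least $P2^{-B}$.

Apply (6) to this process with $J=\lfloor\ell/3\rfloor-1$ and $\lambda=B+\ln(1/P)$. This is allowed because $r_{J+1}\ge\varepsilon$. Since $H=\log N+O(1)$, we obtain $T\ge(1-o(1))\ell\log N/\log\log N$.

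*Upper bound:* Fix $\gamma\in(0,1/4)$, and put

$$m=\lceil(1+\gamma)\log N\rceil,\qquad \Delta=\frac{\ell+\log\kappa}{(1-2\gamma)(B+1)},\qquad R_a=\kappa2^{-a\Delta}.$$

The process keeps a counter $a$, initially zero, and performs $B+1$ rounds of the following form.

1) Sweep with stages of size $m$ from level $R_a$ until the level is at most $R_{a+1}/m^3$.
2) Draw $m$ greedy *test samples* of radius $R_{a+1}/m$.
3) If no test sample improves the incumbent, increase $a$ by one. Otherwise replace $a$ by $\max\{a-1,0\}$.

The outcomes of the first $B$ tests determine all radii, so the process uses $B$ bits. Each sweep has $(1+o(1))\Delta/\log m=O(N)$ stages. The total number of samples is therefore

$$(1+o(1))\frac{1+\gamma}{1-2\gamma}\cdot\frac{\ell\log N}{\log\log N}.$$

We need three conditional estimates for a round.

- All stages of its sweep are lucky with probability at least $1-N^{-\gamma+o(1)}$.
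- If $\rho\le R_{a+1}/m^3$ when the test starts, an improving sample must lie within that distance of $x^*$, by (2). The test finds one with probability at most $m\cdot m^{-2n}\le1/m$.
- If $\rho>R_{a+1}$ when the test starts, Lemma 1 shows that the test finds no improvement with probability at most $(3/4)^m$.

Let $b\ge0$ be the largest integer with $\rho\le R_b$. It never decreases. Define $\Phi=\min\{a,2b-a\}$. Then $\Phi\le b$, initially $\Phi=0$, and a round lowers $\Phi$ by at most one. We show that each round raises $\Phi$ by at least one with conditional probability $1-o(1)$.

Suppose that $a\le b$ at the start of the round, so that $\Phi=a$ and $\rho\le R_a$. With probability $1-o(1)$, the sweep gives $\rho\le R_{a+1}/m^3$ and the counter increases. The new value of $\Phi$ is then $a+1$.

Suppose instead that $a>b$, so that $\Phi=2b-a\le a-2$. If $\rho\le R_{a+1}$ when the test starts, the new $\Phi$ equals the new counter, which is at least $a-1$. Otherwise, the counter falls to $a-1$ with probability $1-o(1)$, and the new $\Phi$ is at least $2b-a+1$.

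By Markov's inequality, with probability $1-o(1)$ at most $\gamma(B+1)$ rounds fail to raise $\Phi$. In that case the run ends with $b\ge\Phi\ge(1-2\gamma)(B+1)$, which gives $\rho\le\varepsilon$. Letting $\gamma$ tend to zero slowly proves part 1. Part 2 follows from the lower bound and (3), with $c$ tending to one slowly.

*Distribution of the cost:* Take $J$ as above and $\lambda=\ln(1/P)$. Let

$$I=\{j:\ell\varepsilon^\beta\le r_j\le\varepsilon^\alpha/\ell\}.$$

For large $\ell$, this is a subset of $\{1,\dots,J\}$ of size $(\beta-\alpha+o(1))\ell/3$. By (5),

$$\sum_{j\in I}h_j\ge(\beta-\alpha-o(1))\,\ell\log\ell/3.$$

If $s_t\notin(\varepsilon^\beta,\varepsilon^\alpha]$, then the ratios $s_t/r_j$ for $j\in I$ are all below $1/(8H)$ or all above $2n$. Such steps contribute at most $8T/7=o(\ell\log\ell)$ in total. Each other step contributes at most $w=(1+o(1))\frac13\log\log\ell$. Hence at least $(\beta-\alpha-o(1))\Lambda$ radii lie in $(\varepsilon^\beta,\varepsilon^\alpha]$. The same bound for the exponent ranges $[0,\alpha]$ and $[\beta,1]$ gives the reverse inequality. This proves part 3. ∎

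## Appendix C
## Analysis of the Expected Cost

*Upper bounds in Theorem 2:* Fix $\gamma\in(0,1/2)$. The *safe sweep* starts from level $\kappa$, and its stage from level $r>\varepsilon$ has size $m=\lceil\log(r/\varepsilon)+\gamma\ell\rceil$. Once the level is at most $\varepsilon$, the last radius is kept forever.

For large $\ell$, all sizes lie in $[\gamma\ell,2\ell]$. Consecutive stages of sizes $m$ and $m'$ have radius ratio $\log^2m\,\log^3m'/m'<1$, so there is no dilation. Each stage lowers $\log(r/\varepsilon)$ by $(1+o(1))\log\ell$. The stages therefore contain at most $(1/2+\gamma+o(1))\ell^2/\log\ell$ samples in total.

The last stage has radius $s\ge\varepsilon/(2\ell)$ and end level at most $\varepsilon$. By Lemma 1, while $\rho>\varepsilon$, each later sample lowers $\rho$ by at least $\varepsilon/\ell^2$ with probability at least $1/4$.

Suppose that the first unlucky stage starts from level $r$. Then $\rho\le r$ from that time on, so the expected number of samples needed after the last stage is at most $8\ell^2r/\varepsilon$. This event has probability at most $(\varepsilon/r)2^{-\gamma\ell+o(\ell)}$. Summing over the $O(\ell)$ stages adds $o(1)$ to the expected cost. Thus, from any incumbent with $\rho\le\kappa$, the safe sweep has expected cost at most

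$$(1/2+\gamma+o(1))\,\ell^2/\log\ell.$$

For $d=1$, run $S_{2+\gamma}$ and then the safe sweep. By (3), the expected cost is at most

$$(2+\gamma+o(1))\Lambda+\ell^{-1-\gamma+o(1)}\ell^2=(2+\gamma+o(1))\Lambda.$$

For $d\ge2$, run $S_{1+\gamma}$ before both. The expected cost is at most $(1+\gamma+o(1))\Lambda+3\ell^{-\gamma+o(1)}\Lambda$. In each case, let $\gamma$ tend to zero slowly.

*Lower bounds:* The estimates below are uniform over processes, so we may fix the seed and assume that the radii are deterministic. Theorem 1 holds for every fixed $P>0$. Hence $\Pr(\tau\le(1-\gamma)\Lambda)\to0$ for every $\gamma>0$, which settles $d\ge2$.

For $d\le1$, we may assume that $\mathbb E\tau\le\ell^2$. Call a step *fine* if $s_t\le\varepsilon\ell^5$, and *coarse* otherwise. By (A2),

$$\Pr(\text{some coarse step }t\le\ell^3\text{ lands in the target})\le n/\ell^2.\tag{C1}$$

Let $T_1$ be the number of steps before the first fine one. By (C1), $\mathbb E\tau\ge(1-n/\ell^2)\min\{T_1,\lfloor\ell^3\rfloor\}$. Since $\mathbb E\tau\le\ell^2$, this gives

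$$\mathbb E\tau\ge(1-o(1))T_1.\tag{C2}$$

We next show that

$$\text{if all steps after }T\text{ are fine, then }T\ge(1-o(1))\frac{\ell^2}{2\log\ell}.\tag{C3}$$

Apply Lemma 2 with $H=\ell$, and let $1\le j\le(\ell-4)/3$, so that $r_{j+1}\ge2\varepsilon$. By (4), $D_T>r_{j+1}$ with probability at least $p_j$. On this event, at least $r_{j+1}/(2\varepsilon\ell^5)$ further steps are needed. As $\mathbb E\tau\le\ell^2$, it follows that $p_j\le16\ell^72^{3j-\ell}$, and hence

$$h_j\ge\ell-3j-O(\log\ell).$$

Summing over $j$ gives $Tw\ge\ell^2/6-O(\ell\log\ell)$. Here $w=(1+o(1))\frac13\log\ell$, which proves (C3).

If $d=0$, all steps after $T_1$ are fine, and (C2) and (C3) give the result.

If $d=1$, we may further assume that $\mathbb E\tau\le2\Lambda$. Passing from a fine step to a coarse one requires a dilation. The fine steps therefore form at most two intervals of time, and a second interval, if present, never ends. By (C3), such an interval starts after $t_0=\ell^2/(3\log\ell)$.

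Consequently, the fine steps up to time $t_0$ are consecutive and immediately follow $T_1$. Together they lower $D$ by at most $\varepsilon\ell^7$. If $D_{T_1}>\varepsilon\ell^8$, only a coarse step can reach the target by time $t_0$. By (C1) and Markov's inequality,

$$\Pr(D_{T_1}>\varepsilon\ell^8)\le\frac{n}{\ell^2}+\frac{2\Lambda}{t_0}=o\Big(\frac{\log^2\ell}{\ell}\Big).$$

We can thus apply (6) with $T=T_1$, $\lambda=(\log^2\ell)/\ell$, and $J=\lfloor(\ell-8\log\ell)/3\rfloor-1$. Now $H=(2-o(1))\log\ell$, so $T_1\ge(2-o(1))\Lambda$. Inequality (C2) completes the proof. ∎

## Appendix D
## Analysis of the Cost for an Unknown OFF

*Part 1 of Theorem 3:* Suppose first that $\sum_ts_t<\infty$, and choose $T$ with $\sum_{t>T}s_t<1/2$. By (A1), $D_T=1$ with probability at least $2^{-T}$. Hence $\mathbb E\tau=\infty$ for all $\varepsilon\le1/2$.

Otherwise, for each $\gamma>0$, infinitely many $T$ satisfy $s_T\ge T^{-1-\gamma}$. The radii are positive and eventually nonincreasing, so for large such $T$ we have $s_t\ge T^{-1-\gamma}$ for all $t\le T$. Choose $\varepsilon$ so that $T(\varepsilon T^{1+\gamma})^n=1/2$. A sample from a ball of radius $s_t$ lands in the target with probability at most $(\varepsilon/s_t)^n$. Therefore $\Pr(\tau\le T)\le1/2$, and

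$$\mathbb E\tau\ge T/2=\Omega\big(\varepsilon^{-n/(n+1+n\gamma)}\big)$$

along a sequence $\varepsilon\to0$. Since $\gamma$ is arbitrary, part 1 follows.

*Part 2:* Put $p=(4\kappa)^{-n}$ and $c=24\kappa/p$. Consider a step of radius $s$ from the incumbent $x$, and let $\delta=|x-x^*|$. Call the step *near* if $\delta<s/2$, and *far* otherwise. A near step lands in the target with probability at least $\min\{\varepsilon/s,1/2\}^n$.

For a far step, put $\theta=s/(2\delta)\le1$. If $|y-x^*|\le\delta/(2\kappa)$, then $g(y)\le g(x)/4$ by (2). By convexity, $z=x+\theta(y-x)$ satisfies $g(z)\le(1-3\theta/4)g(x)$, and so

$$\rho(z)\le\rho(x)-3\theta\delta/8\le\rho(x)-s/6.$$

These points $z$ fill a ball of radius $s/(4\kappa)$ inside the scope. Thus a far step lowers $\rho$ by at least $s/6$ with probability at least $p$.

In the time interval $(t,2t]$, each such drop is at least $c/(12t)$, so at most $12\kappa t/c=pt/2$ of them can occur. By the Chernoff bound, all steps in this interval are far with probability at most $e^{-pt/8}$. If some step is near, then $\rho\le\kappa c/(2t)$ at time $2t$.

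Each step in $(2t,4t]$ either lands in the target or lowers $\rho$ by at least $c/(24t)$, with conditional probability at least $\pi_t=\min\{p,(\varepsilon t/c)^n\}$. Once $\rho\le\kappa c/(2t)$, at most $12\kappa$ such drops can occur. Hence

$$\Pr(\tau>4t)\le e^{-pt/8}+\Pr\big(\mathrm{Bin}(2t,\pi_t)\le12\kappa\big)\le e^{-pt/8}+2^{12\kappa}e^{-t\pi_t}.$$

Summing over $t$ gives $\mathbb E\tau=O(\varepsilon^{-n/(n+1)})$.

*Part 3:* Fix $\gamma'>0$ and an integer $M\ge2$. Consider the infinite sweep from level $\kappa$ whose $i$th stage has size $m_i=\lceil(1+\gamma')\log(i+i_0)\rceil$. By Lemma 1, we can choose $i_0$ so that the probability of any unlucky stage is at most $M^{-2}$. Since $\sum_{i\le k}\log q(m_i)\sim k\log\log k$, the sweep reaches level $\varepsilon$ after $(1+o(1))\ell/\log\log\ell$ stages. These stages contain $V=(1+\gamma'+o(1))\Lambda$ samples.

Interleave copies $0,1,2,\dots$ of this sweep, all sharing one incumbent. Time $t$ is assigned to copy $\nu$ when $M^\nu$ is the largest power of $M$ dividing $t$. Copy $\nu$ completes $V$ samples by time $M^\nu VM/(M-1)$. If all its stages are lucky, then $\rho\le\varepsilon$ by that time.

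Given the past, each sample is good with a probability determined by its time alone. The indicators of good samples are therefore independent, and so are the events that different copies contain an unlucky stage. The first copy without one has index at least $\nu$ with probability at most $M^{-2\nu}$. Hence

$$\mathbb E\tau\le\frac{VM}{M-1}\sum_{\nu\ge0}M^{-\nu}=\Big(\frac{M}{M-1}\Big)^2(1+\gamma'+o(1))\Lambda.$$

Taking $\gamma'$ small and $M$ large proves part 3. ∎
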